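# Approximate Hypothesis Testing for Quantum States

Claude

*Autonomous unpublished manuscript*

***Abstract*—We determine the number of copies needed to approximate an unknown quantum state from a class of $r$ finite-dimensional states, up to a factor $O(rh^3\ln^2h)$. Here $h\le r$ is the size of the largest minimal set of hypotheses without a common approximation. The result holds for every distance, every accuracy, and every error probability $\delta\le(8r)^{-4}$, including zero. The factor does not depend on the dimension, the states, or $\delta$. The formula involves a single copy and measures how tightly such a set gathers around two centres.**

**For $h=3$, a factor linear in $r$ is unavoidable for any formula that looks only at the hardest such set. We also find exactly when finitely many copies allow zero error.**

***Index terms*—quantum hypothesis testing, sample complexity, state exclusion, Bhattacharyya distance, zero error.**

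## I. Introduction

Le Gouic, Graczyk, and Moser [1] ask how many samples it takes to approximate a distribution from a finite class. They call this Approximate Hypothesis Testing (AHT) and reduce it to rejecting one member of a *delta set*, a minimal set of hypotheses that no single estimate approximates. Their bounds scale as $\ln(1/\delta)$ divided by the smallest multivariate Bhattacharyya distance of a delta set.

We answer the same question when the samples are copies of a quantum state and arbitrary collective measurements are allowed. Rejection is then known as state exclusion [2], and it behaves very differently from its classical version. Two nonorthogonal pure states never allow error-free rejection, but three distinct pure states always do, given enough copies.

When all delta sets are pairs, the problem is governed by pairwise quantities. See [3] for two states, [4], [5] for many, and [6], [7] for composite hypotheses. Less is known for larger delta sets. The classical error exponents are known [8], [9]. The quantum rejection exponent is at least the best pairwise Chernoff distance [8] and at most the log-Euclidean Chernoff divergence [10]. The pure states above show that each of these bounds can be off by an infinite factor. For pure states, zero-error copy bounds appear in [11], [12]. Even an exact exponent would not give the sample complexity: three nearby pure states have an infinite exponent, yet need many copies.

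Our formula uses a Rényi divergence whose likelihood ratio is clipped at $1/\delta$. For states $\sigma=\sum_x\sigma_x|x\rangle\langle x|$ and $\rho=\sum_y\rho_y|y\rangle\langle y|$, each written in its own eigenbasis, and for $0<u\le1$, let

$$D_{u,\delta}(\sigma\|\rho):=\frac1u\ln\sum_{x,y:\ \sigma_x>0}\sigma_x|\langle x|y\rangle|^2\min\Big\{\frac{\sigma_x}{\rho_y},\frac1\delta\Big\}^u. \tag{1}$$

Let $F(\sigma,\tau)=\|\sqrt\sigma\sqrt\tau\|_1^2$ be the fidelity. The *two-centre Bhattacharyya distance* of a set $\mathcal D$ of states is

$$D_\delta(\mathcal D):=\inf_{\substack{\sigma,\tau\\0<u\le1}}\Big\{\frac{-\ln F(\sigma,\tau)}{u}+\max_{\rho\in\mathcal D}\ \min_{\omega\in\{\sigma,\tau\}}D_{u,\delta}(\omega\|\rho)\Big\}, \tag{2}$$

where $\sigma$ and $\tau$ are states of a single copy.

We relate (2) to the sample complexity in three steps.

**Step 1.** Rejecting a member of $\mathcal D$ forces us to tell the two centres apart. This gives the lower bound.

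**Step 2.** If (2) is large, then on few copies the identity operator splits into a small remainder and terms that carry evidence against some hypothesis. The evidence may sit on the left or on the right of a term, and the terms need not be positive.

**Step 3.** We combine these splittings until the evidence sits on both sides, and then turn them into a measurement.

The steps occupy Sections III, IV, and V. They prove the following theorem.

**Theorem 1.** *Let $\mathcal H$ consist of $r$ states on a finite-dimensional space. Suppose that its family $\mathfrak D$ of delta sets (Definition 1) is nonempty, and let $h=\max_{\mathcal D\in\mathfrak D}|\mathcal D|$. For $0<\delta\le(8r)^{-4}$, the AHT sample complexity $n_\delta$ satisfies*

$$n_\delta\ge\frac1{144h}\cdot\frac{\ln(1/\delta)}{\min_{\mathcal D\in\mathfrak D}D_\delta(\mathcal D)}, \tag{3.a}$$

$$n_\delta\le C\,rh^2\ln^2h\cdot\frac{\ln(1/\delta)}{\min_{\mathcal D\in\mathfrak D}D_\delta(\mathcal D)}, \tag{3.b}$$

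*where $C$ is a universal constant.*

Because the factors are uniform, we may let $\delta\to0$. Section VI does so, evaluates (2) for pure states, and shows that the factor $r$ is needed. We do not claim that the dependence on $h$ is optimal, and we do not find the exact error exponent asked for in [8].

Several tools are borrowed. The lower bound uses the Nussbaum–Szkoła distributions [13] and a harmonic-mean form of their inequality (cf. [5]). A change of measure to one centre underlies the converse of [10]. Clipped likelihood ratios go back to Huber [14]. Lemma 2 uses the Hölder argument of [15] and quadratic test functions as in Kosaki's variational formula [16].

## II. Problem Statement

We receive $\rho^{\otimes n}$ for an unknown $\rho\in\mathcal H$ and must output a state $\hat\rho$ with $d(\rho,\hat\rho)\le\varepsilon$. As in [1], the distance $d$ need not satisfy the triangle inequality. Call the maximal sets of the form $\{\rho\in\mathcal H:d(\rho,\hat\rho)\le\varepsilon\}$ *clusters*. Each estimate can be replaced by a cluster containing its set, and each cluster comes from an estimate. The task is therefore to output a cluster containing $\rho$ [1, Theorem 2]. From now on, $\mathfrak C$ is any family of clusters covering $\mathcal H$.

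A *submeasurement* on $n$ copies is a family of operators $M_{\mathcal C}\ge0$, $\mathcal C\in\mathfrak C$, with sum at most $I$. It is a *measurement* if the sum is $I$. Its *error* is

$$\max_{\rho\in\mathcal H}\ \sum_{\mathcal C\not\ni\rho}\operatorname{tr}\rho^{\otimes n}M_{\mathcal C}.$$

For $\delta\ge0$, let $n_\delta$ be the least $n$ admitting a measurement of error at most $\delta$, or $\infty$ if there is none.

**Definition 1** *(Delta Sets [1]).* A delta set is a minimal subset of $\mathcal H$ that lies in no cluster.

Thus $2\le h\le r$. *Rejection on $\mathcal D$* is the instance with $\mathcal H=\mathcal D$ and clusters $\mathcal D\setminus\{\rho\}$.

**Remark 1.** The restriction on $\delta$ is mild. Repeat a measurement of error at most $1/(2h)$ a total of $t$ times, and keep the hypotheses excluded fewer than $t/h$ times. They contain no delta set. By Chernoff's bound, they include the true state with probability at least $1-e^{-t/(6h)}$. So $n_\delta$ varies only by a factor $O(h\ln r)$ for $(8r)^{-4}\le\delta\le1/(2h)$.

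We use the following facts about fidelity [17]. It is multiplicative and does not decrease under measurement. The function $\sqrt F$ is jointly concave, and $\sqrt{1-F}$ is a metric. For $0\le M\le I$,

$$\operatorname{tr}\sigma M+\operatorname{tr}\tau(I-M)\ge F(\sigma,\tau)/2. \tag{4}$$

Write $L=\ln(1/\delta)$, so $L>11$. For states $\sigma,\rho$ as in (1), define the distributions

$$p(x,y)=\sigma_x|\langle x|y\rangle|^2,\qquad q(x,y)=\rho_y|\langle x|y\rangle|^2,$$

and let $\ell=\ln(p/q)$. The symbols $\mathbb P$ and $\mathbb E$ refer to $p$. Then $e^{uD_{u,\delta}(\sigma\|\rho)}=\mathbb Ee^{u\min\{\ell,L\}}$ and $\mathbb Ee^{-\ell}\le1$. The function

$$g_L(z)=e^{u\min\{z,L\}}-1-u(1-e^{-z})$$

is nonnegative, and

$$\mathbb Eg_L(\ell)\le e^{uD_{u,\delta}(\sigma\|\rho)}-1, \tag{5}$$

with equality for positive definite states. Hence $0\le D_{u,\delta}\le L$. Taking $\sigma=\tau$ in (2) gives $D_\delta(\mathcal D)\le L$.

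In operator inequalities, scalars stand for multiples of $I$, and operators on fewer copies are padded with identities.

## III. Rejection Hypothesis Testing

**Proof of (3.a).** Fix a measurement on $n$ copies with error at most $\delta$, and a delta set $\mathcal D$. Every cluster misses a member of $\mathcal D$. Grouping the outcomes accordingly gives a measurement $(M_\rho)_{\rho\in\mathcal D}$ with $\operatorname{tr}\rho^{\otimes n}M_\rho\le\delta$.

Fix $\sigma,\tau,u$ for which the objective in (2) has a finite value $D'$. Put $s=uL$ and $\theta=nD'/L$. We must show $\theta\ge1/(144h)$, so we may assume $\theta\le1/12$.

Assign each $\rho$ to a centre attaining the inner minimum in (2). Since $F(\sigma,\tau)^n\ge e^{-\theta s}$, inequality (4) gives some $\rho$, with centre $\omega$, such that $M=M_\rho$ satisfies

$$\operatorname{tr}\omega^{\otimes n}M\ge e^{-\theta s}/(2h). \tag{6}$$

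Let $S$ be the sum of $n$ independent copies of the variable $\ell$ belonging to $(\omega,\rho)$. Use $M^2\le M$ and $(I-M)^2\le I-M$, and expand in the product eigenbases. For $\lambda>0$,

$$\operatorname{tr}\omega^{\otimes n}(I-M)+\lambda\operatorname{tr}\rho^{\otimes n}M\ge\sum_{x,y}\Big(\omega_x|\langle x|I-M|y\rangle|^2+\lambda\rho_y|\langle x|M|y\rangle|^2\Big).$$

Minimizing each summand over $\langle x|M|y\rangle$ bounds the sum below by $1-\mathbb E(1+\lambda e^{-S})^{-1}$. With $\lambda=e^{2L/3}$, we obtain

$$\operatorname{tr}\omega^{\otimes n}M\le2\delta^{1/3}+\mathbb P(S>L/3). \tag{7}$$

Put $a=(e^{s/3}-1)/2$, so $u\le a$. Let $\pi=\mathbb P(\ell>L)$, and let $E$ be the event that no summand of $S$ exceeds $L$. By (5), $\pi a\le e^{uD'}-1$. Therefore

$$\mathbb P(E^c)\le n\pi\le(e^{\theta s}-1)/a.$$

Since $D_{u,\delta}\le L$, we also have

$$\mathbb E[e^{u\ell};\ell\le L]=e^{uD_{u,\delta}(\omega\|\rho)}-\pi e^s\le(1-\pi)e^{uD'}.$$

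The function $g(z)=e^{uz}-1-u(1-e^{-z})$ is nonnegative, and it is at least $a$ for $z>L/3$. Moreover,

$$\mathbb E[g(S);E]\le\mathbb P(E)(e^{\theta s}-1-u)+u\le e^{\theta s}-1+u\,\mathbb P(E^c).$$

Markov's inequality now gives $\mathbb P(S>L/3)\le3(e^{\theta s}-1)/a$. By convexity,

$$e^{\theta s}(e^{\theta s}-1)\le e^{2\theta s}-1\le12\theta a.$$

Combining this with (6), (7), and $e^{\theta s}\le\delta^{-1/12}$ yields

$$\frac1{2h}\le2\delta^{1/4}+36\theta\le\frac1{4h}+36\theta.\qquad∎$$

## IV. Two-Sided Hypothesis Testing

We turn to (3.b). Let $D=\min_{\mathcal D}D_\delta(\mathcal D)$, which we may assume positive. Put

$$\Lambda=10^6h,\qquad b=\ln\Lambda\le2L.$$

The *scales* are $J=1,2,4,\dots$, ending with the first one that is at least $L/b$. At scale $J$, put

$$u=\frac J{8L},\qquad\kappa=\frac{uD}3,\qquad\bar\kappa=\min\{\kappa,1\},\qquad k=\Big\lceil\frac{10^5b}\kappa\Big\rceil.$$

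Since $J\le2L/b$,

$$u\le\frac1{4b}<0.02,\qquad 3k\bar\kappa\le\Lambda^2\le e^{1/(2u)},\qquad\frac J\kappa=\frac{24L}D. \tag{8}$$

By (2), at every scale, for every delta set and all states $\sigma,\tau$,

$$e^{2\kappa}F(\sigma,\tau)\le\max_{\rho\in\mathcal D}\min_{\omega\in\{\sigma,\tau\}}e^{uD_{u,\delta}(\omega\|\rho)}. \tag{9}$$

This is the only property of the states that we use, and it holds even with $3\kappa$ in place of $2\kappa$.

We may therefore assume that all hypotheses are positive definite. Indeed, the sum in (1) has the form $\sum f(\sigma_x,\rho_y)|\langle x|y\rangle|^2$ with $f$ continuous on $[0,1]^2$. Polynomial approximation shows that it is continuous in $(\sigma,\rho)$, and it is at least $1$. So (9) survives mixing the hypotheses with a sufficiently small amount of the maximally mixed state. The number of copies constructed below does not depend on that amount, and a limit of the resulting measurements serves the original states.

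**Definition 2** *(Tests).* At a given scale, a *level-$j$ test* for $\rho$ is an operator $0\le T\le I$ on some number $l$ of copies with $\operatorname{tr}\rho^{\otimes l}T\le e^{-j/(2u)}$.

Averaging tests, padding them, and permuting copies all preserve levels. Levels add under tensor products. Level $J$ corresponds to probability $\delta^4$.

**Lemma 1.** *At each scale there are $N\in\mathbb N$ and $\gamma\in[\ln2,J]$, with $N/\gamma\le10^6hb/\kappa$, such that the following holds. For every partition of a delta set into possibly empty parts $\mathcal A$ and $\mathcal B$, there are level-$j$ tests $T_{\rho,j}$ on $N$ copies such that the operators*

$$S_{\mathcal E}=I+\sum_{\rho\in\mathcal E}\sum_{j=1}^J\Lambda^{6j}T_{\rho,j},\qquad\mathcal E\in\{\mathcal A,\mathcal B\},$$

*satisfy, for all vectors $\phi,\psi$,*

$$|\langle\phi,\psi\rangle|\le\tfrac14e^{-\gamma}\langle\phi,S_{\mathcal B}\phi\rangle^{1/2}\langle\psi,S_{\mathcal A}\psi\rangle^{1/2}. \tag{10}$$

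*At scale $J=1$, every delta set also has level-$1$ tests $T_\rho$ on $N$ copies with $\sum_{\rho\in\mathcal D}T_\rho\ge1/9$.*

The rest of this section proves Lemma 1. We first bound the clipped divergence by linear functionals of $\sigma$.

**Definition 3** *(Probes).* Let $v=u/(1-u)$. The set $\mathcal Y_0(\rho)$ consists of all $Y>0$ with

$$\|\rho^{v/2}Y^{-1}\rho^{v/2}\|_{1/v}\le1.$$

For integers $1\le j\le uL$, the set $\mathcal Y_j(\rho)$ consists of all $Y$ such that $Y\ge(I-H)(I-H)^*$ for some operator $H$ with

$$|\operatorname{tr}\rho H|\le\bar\kappa e^{-j/u},\qquad\operatorname{tr}\rho H^*H\le\bar\kappa e^{-j/u}.$$

These sets contain $I$. They are convex, because $Y\mapsto Y^{-1}$ and $H\mapsto(I-H)(I-H)^*$ are operator convex. Define

$$\Theta_\rho(\sigma)=\sum_{0\le j\le uL}10e^j\sup_{Y\in\mathcal Y_j(\rho)}\operatorname{tr}\sigma(I-Y).$$

**Lemma 2.** *Every state $\sigma$ satisfies $1+\Theta_\rho(\sigma)\ge\min\{e^{uD_{u,\delta}(\sigma\|\rho)},e^{2\kappa}\}$.*

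**Proof.** The left side is bounded and convex in $\sigma$, and the right side is continuous. So we may assume $\sigma>0$.

For $j=0$, let $A=\rho^{v/2}\sigma\rho^{v/2}$ and $\omega=A^{1-u}/\operatorname{tr}A^{1-u}$. Then $Y=\rho^{v/2}\omega^{-v}\rho^{v/2}$ lies in $\mathcal Y_0(\rho)$, and $\operatorname{tr}\sigma Y=\|\rho^{v/2}\sigma^{1/2}\|_{2(1-u)}^2$. Apply Hölder's inequality, with exponents $2/(v-u)$, $2$, and $2/u$, to

$$\rho^{v/2}\sigma^{1/2}=\rho^{(v-u)/2}\cdot\rho^{u/2}\sigma^{(1-u)/2}\cdot\sigma^{u/2}.$$

It gives $\operatorname{tr}\sigma Y\le\operatorname{tr}\sigma^{1-u}\rho^u=\mathbb Ee^{-u\ell}$.

For $j\ge1$, let $m_j=\mathbb P(\ell>j/u)$ and $t=\min\{1,\bar\kappa/m_j\}$. Take

$$H=t\sum_{\ell(x,y)>j/u}|x\rangle\langle x|y\rangle\langle y|.$$

Both $\operatorname{tr}\rho H$ and $\operatorname{tr}\rho H^*H$ lie in $[0,tm_je^{-j/u}]$. So $Y=(I-H)(I-H)^*$ is a probe, and $\operatorname{tr}\sigma(I-Y)=(2t-t^2)m_j$. Hence

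$$\Theta_\rho(\sigma)\ge10(1-\mathbb Ee^{-u\ell})+\sum_{1\le j\le uL}10e^j\min\{m_j,\bar\kappa\}. \tag{11}$$

If some $m_j>\bar\kappa$, then $\kappa<1$ and $\Theta_\rho(\sigma)\ge10e\kappa\ge e^{2\kappa}-1$. Otherwise, by (11) and equality in (5), it suffices to check that

$$g_L(z)\le10f(z)+\sum_{1\le j\le uL}e^{j+1}\mathbb 1\{z>j/u\},$$

where $f(z)=1-e^{-uz}-u(1-e^{-z})\ge0$.

For $z\le1/u$, use $g_L\le g$, with $g$ as in Section III. As functions of $e^{-z}$, both $g$ and $f$ vanish at $1$ together with their derivatives. The ratio of their second derivatives is $\frac{1+u}{1-u}e^{2uz}\le10$.

For $z>1/u$ and $uL<1$, we have $g_L(z)\le e-1$ and $f(z)\ge0.6$. For $z>1/u$ and $uL\ge1$, the last nonzero summand is at least $e^{u\min\{z,L\}}$. ∎

We next extract tests from tensor powers of a probe. On a fixed number of copies, write $X\preceq X'$ if the inequality $X\le X'$ holds after averaging both sides over all permutations of the copies. This relation is preserved under tensoring with a positive operator.

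**Lemma 3.** *Let $Y\in\mathcal Y_j(\rho)$, $K=\Lambda^{j+1}$, and $1\le m\le k$. There are an operator $0\le W\le I$ on $m-1$ copies and tests $T,T'$ of level $\max\{j,1\}$ such that*

$$I-W\le6/K+8T, \tag{12}$$

$$m\,W\otimes(I-Y)\preceq E,\quad\text{where}\quad E=\begin{cases}\ln(1+\Lambda),&j=0,\\3/K+16K^2T',&j\ge1.\end{cases} \tag{13}$$

*If $m=1$, then $W=K/(K+1)$.*

**Proof.** For $0\le l\le k$, let $\Phi_l=(Y^{\otimes l}+1/K)^{-1}$ and $\varrho=\rho^{\otimes l}$. We split $\Phi_l^{1/2}=V+X$ into a bounded part $V$ and a part $X$ that is small on $\varrho$.

For $j\ge1$, let $B=(I-H)^{\otimes l}$, $V=\Phi_l^{1/2}B$, and $X=\Phi_l^{1/2}(I-B)$. Since $BB^*\le Y^{\otimes l}$, we have $\|V\|\le1$. Put $\mu=\operatorname{tr}\rho H$ and $\nu=\bar\kappa e^{-j/u}$. By (8), $3l\nu\le e^{-j/(2u)}$. Thus

$$\begin{aligned}\|(I-B)\varrho^{1/2}\|_2^2&=1-2\operatorname{Re}(1-\mu)^l+(1-2\operatorname{Re}\mu+\operatorname{tr}\rho H^*H)^l\\&\le2(e^{l\nu}-1)+(e^{3l\nu}-1)\le10l\nu,\end{aligned}$$

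and $\|X\varrho^{1/2}\|_2^2\le4Ke^{-j/(2u)}$.

For $j=0$, let $\omega$ be the $l$-th tensor power of $(\rho^{v/2}Y^{-1}\rho^{v/2})^{1/v}$, so $\operatorname{tr}\omega\le1$. The function

$$\Gamma(z)=e^{1/2-z/v}\omega^z\varrho^{-z}$$

is bounded and analytic on the strip $0\le\operatorname{Re}z\le1/2$. On the left boundary, $\|\Gamma(z)\|^2=e$. On the right boundary, $\|\Gamma(z)\varrho^{1/2}\|_2^2\le e^{2-1/u}$. Since $\Gamma(v/2)^*\Gamma(v/2)=(Y^{-1})^{\otimes l}\ge\Phi_l$, we can write $\Phi_l^{1/2}=Z\Gamma(v/2)$ with $\|Z\|\le1$. Splitting the Poisson integral for $\Gamma(v/2)$ over the two boundaries gives $\|V\|^2\le e$ and $\|X\varrho^{1/2}\|_2^2\le e^{-1/(2u)}$.

In both cases $\|X\|\le\sqrt K+\sqrt e\le2\sqrt K$. So $T_l=X^*X/(4K)$ is a test of level $\max\{j,1\}$. Use

$$\Phi_l\le(1+c)V^*V+(1+1/c)X^*X$$

with $c=1$ and, for $j\ge1$, with $c=1/K$. This gives, respectively,

$$\Phi_l\le6+8KT_l,\qquad\Phi_l\le1+1/K+8K^2T_l. \tag{14}$$

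Now let $W=\frac1m\sum_{l=0}^{m-1}(I-\Phi_l/K)$. The first bound in (14) gives (12). For scalars $a,y\ge0$, concavity of the logarithm gives

$$\frac a{a+1/K}(1-y)\le\ln(a+1/K)-\ln(ay+1/K).$$

Apply this to the commuting operators $a=Y^{\otimes l}$ and $y=Y$ on copy $l+1$, and sum over $l<m$. The right side telescopes, so

$$m\,W\otimes(I-Y)\preceq\ln\big((1+1/K)\Phi_m\big).$$

For $j=0$, use $\Phi_m\le K$. For $j\ge1$, use $\ln a\le a-1$ and the second bound in (14). ∎

**Proof of Lemma 1.** For $\mathcal E\in\{\mathcal A,\mathcal B\}$, consider the convex set of operators

$$G_{\mathcal E}=I+\sum_{\rho\in\mathcal E}p_\rho\sum_{0\le j\le uL}10e^j(I-Y_{\rho,j}), \tag{15}$$

where $p_\rho\ge0$, $\sum_{\rho\in\mathcal E}p_\rho\le1$, and $Y_{\rho,j}\in\mathcal Y_j(\rho)$. By (9) and Lemma 2, all states satisfy

$$\sup\operatorname{tr}\sigma G_{\mathcal A}\cdot\sup\operatorname{tr}\tau G_{\mathcal B}\ge e^{2\kappa}F(\sigma,\tau).$$

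By homogeneity, this holds for all positive semidefinite $\sigma,\tau$. Restrict to $\operatorname{tr}\sigma+\operatorname{tr}\tau=1$. The sum of the two suprema is then at least $\max\{1,2e^\kappa\sqrt F\}$. So the supremum of

$$\operatorname{tr}\sigma G_{\mathcal A}+\operatorname{tr}\tau G_{\mathcal B}-2e^{\kappa/2}\sqrt{F(\sigma,\tau)}$$

is at least $1-e^{-\kappa/2}>0$. This expression is convex and continuous in $(\sigma,\tau)$, which ranges over a compact set, and it is affine in $(G_{\mathcal A},G_{\mathcal B})$. By Sion's minimax theorem [18], one pair $(G_{\mathcal A},G_{\mathcal B})$ makes it positive everywhere. Taking $\sigma,\tau$ of rank at most one and rescaling them shows that

$$G_{\mathcal A},G_{\mathcal B}>0,\qquad\|G_{\mathcal B}^{-1/2}G_{\mathcal A}^{-1/2}\|\le e^{-\kappa/2}. \tag{16}$$

*The case $\kappa\ge16$.* Take $N=1$ and $\gamma=\kappa/4$. We have $I-Y_{\rho,0}\le I$. For $j\ge1$, Lemma 3 with $m=1$ gives $I-Y_{\rho,j}\le2E$. Substituting in (15) yields $G_{\mathcal E}\le12S_{\mathcal E}$. Now (10) follows from (16), because $48e^{-\kappa/2}\le e^{-\kappa/4}$.

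*The case $\kappa<16$.* Take $N=(2h+1)k$ and $\gamma=\ln2$. Put $M=k\kappa/4\ge25000b$. Fix $\mathcal E$, write $G=G_{\mathcal E}$, and let $\Pi_{\mathcal E}$ be the spectral projection of $G^{\otimes k}$ for $[e^M,\infty)$.

Apply Lemma 3 to each $Y_{\rho,j}$ with $m=\lceil k2^{-j}\rceil$, obtaining $W_{\rho,j}$ and $E_{\rho,j}$. Let $W_*$ be the tensor product of all $W_{\rho,j}$. It acts on at most $2hk$ copies, because $\sum_j(\lceil k2^{-j}\rceil-1)\le2k$.

The scalar inequality $\ln(1+ay)\le\ln(1+a)+\frac a{1+a}(y-1)$ telescopes as before. It gives

$$\ln(I+G^{\otimes k})\preceq\ln2+k\,W'\otimes(G-I),$$

where $W'=\frac1k\sum_{l<k}G^{\otimes l}(I+G^{\otimes l})^{-1}$ lies between $0$ and $I$.

Tensor this with $W_*$ and expand $G-I$ by (15). In the term indexed by $(\rho,j)$, apply (13) to the factors $W_{\rho,j}$ and $I-Y_{\rho,j}$. Since $E_{\rho,j}\ge0$, the remaining factors can then be replaced by identities. We obtain

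$$M\,W_*\otimes\Pi_{\mathcal E}\preceq\ln2+\sum_{\rho\in\mathcal E}p_\rho\sum_j10(2e)^jE_{\rho,j}.$$

Also, $I-W_*\le\sum_{\rho,j}(I-W_{\rho,j})$. Therefore, on $N$ copies,

$$\Pi_{\mathcal E}\preceq\sum_{\rho,j}(I-W_{\rho,j})+\frac1M\Big(\ln2+\sum_{\rho,j}10p_\rho(2e)^jE_{\rho,j}\Big). \tag{17}$$

Insert (12) and (13). The scalar terms total at most $7h/\Lambda+11b/M\le1/576$. For each $\rho$ and $j\ge1$, the coefficients of the level-$j$ tests total at most

$$16+160(2e)^j\Lambda^{2j+2}\le\Lambda^{6j}/576.$$

Merging these tests gives $\Pi_{\mathcal E}\preceq S_{\mathcal E}/576$, where we may take every $T_{\rho,j}$ permutation invariant.

Place $\Pi_{\mathcal A}$ and $\Pi_{\mathcal B}$ on the same $k$ copies. The $k$-th tensor power of (16) gives $\|(I-\Pi_{\mathcal B})(I-\Pi_{\mathcal A})\|\le e^{M-k\kappa/2}\le1/24$. Hence

$$|\langle\phi,\psi\rangle|\le\|\phi\|\,\|\Pi_{\mathcal A}\psi\|+\|\Pi_{\mathcal B}\phi\|\,\|\psi\|+\tfrac1{24}\|\phi\|\,\|\psi\|.$$

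Average over all placements, and use Jensen's inequality and $S_{\mathcal E}\ge I$. This proves (10), whose constant here is $1/8$.

Finally, let $J=1$ and $\mathcal B=\emptyset$. Then $\kappa<16$, and only $j=0$ occurs because $uL<1$. Since $G_{\mathcal B}=I$, (16) gives $G_{\mathcal A}\ge e^\kappa$, so $\Pi_{\mathcal A}=I$. After averaging over permutations, (17) gives $I\le1/576+8\sum_\rho T_\rho$. This implies the last claim. ∎

## V. Clustered Hypothesis Testing

Put $\Omega=\Lambda^{16r}$. Lemma 1 yields one submeasurement and, at each scale, a signed substitute for a measurement.

**Lemma 4.** *For some $n=O(rh^2b^2L/D)$, the following exist on $n$ copies.*

*(a) A submeasurement $(P_{\mathcal C})$ of error at most $\delta/8$ whose remainder $R_0=I-\sum_{\mathcal C}P_{\mathcal C}$ satisfies $\|R_0\|\le\Omega^{-2}$.*

*(b) For each scale $J$, Hermitian operators $R_J$ and $X_{J,\mathcal C}$, and a submeasurement $(U_{J,\mathcal C})$ of error at most $\delta^4$, such that*

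$$I=R_J+\sum_{\mathcal C}X_{J,\mathcal C},\qquad\|R_J\|\le\Omega^{-3J},\qquad\pm X_{J,\mathcal C}\le\Omega^JU_{J,\mathcal C}.$$

**Proof.** (a) Work at scale $1$, with $m=\lceil600rhb\rceil$ blocks of $N$ copies. As soon as the surviving hypotheses lie in a cluster, output it. Until then, choose a delta set among them and measure the next block. The outcome $T_\rho/h$ removes $\rho$, and the outcome $I-\sum_\rho T_\rho/h$ removes nothing. The error is at most $m\delta^4/h\le\delta/8$.

Give each removal the weight $1/2$. The weighted outcomes of one block sum to at most $1-1/(18h)$. An unfinished run has fewer than $r$ removals, so induction over the blocks gives

$$\|R_0\|\le2^re^{-m/(18h)}\le\Omega^{-2}.$$

By (8), $mN=O(rh^2b^2L/D)$.

(b) Write $S_{\mathcal A}=\sum_\alpha\Lambda^{6j(\alpha)}T_\alpha$. Here $\alpha$ is either a pair $(\rho,j)$ or a blank index with $j=0$ and $T_\alpha=I$. Write $S_{\mathcal B}$ likewise, with indices $\beta$. The operators $S_{\mathcal A}^{-1/2}\Lambda^{3j(\alpha)}T_\alpha^{1/2}$ are contractions, as are their analogues for $\mathcal B$. By (10), $\|S_{\mathcal B}^{-1/2}S_{\mathcal A}^{-1/2}\|\le e^{-\gamma}/4$. Expanding the outer factors of $I=S_{\mathcal B}S_{\mathcal B}^{-1}S_{\mathcal A}^{-1}S_{\mathcal A}$ therefore gives

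$$I=\sum_{\beta,\alpha}w_{\beta\alpha}\,T_\beta^{1/2}Z_{\beta\alpha}T_\alpha^{1/2},\qquad w_{\beta\alpha}=\tfrac14e^{-\gamma}\Lambda^{3j(\alpha)+3j(\beta)}, \tag{18}$$

with $\|Z_{\beta\alpha}\|\le1$. Since $1+h\sum_{j\ge1}\Lambda^{-j}\le2$,

$$\sum_{\beta,\alpha}w_{\beta\alpha}\Lambda^{-4j(\alpha)-4j(\beta)}\le e^{-\gamma}. \tag{19}$$

We expand the identity block by block along a tree. Each hypothesis has a left and a right counter, both initially zero. It is removed once both reach $J$. A node whose survivors lie in a cluster is a leaf, labelled by that cluster.

At any other node, choose a delta set among the survivors. Let $\mathcal A$ consist of its members whose right counter is below $J$, and let $\mathcal B$ be the rest. Apply (18) to the next block, creating one child per term. The index $\alpha=(\rho,j)$ adds $j$ to the right counter of $\rho$, and $\beta$ acts likewise on a left counter.

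All $2r$ counters stay below $2J$. Define the weight of a node as the product of the $w_{\beta\alpha}$ along its path. By (19), the nodes at depth $t$ have total weight at most

$$\Lambda^{16rJ}e^{-\gamma t}=\Omega^Je^{-\gamma t}.$$

Stop at depth $m=\lceil64rbJ/\gamma\rceil$. This uses $mN=O(rhb^2L/D)$ copies. The unfinished nodes have total weight at most $\Omega^{-3J}$. The leaves have total weight at most $\Omega^J$, because $e^{-\gamma}\le1/2$ and the root is not a leaf.

A node of weight $w$ contributes $wQ^{1/2}ZQ'^{1/2}$. Here $\|Z\|\le1$, and $Q,Q'$ are the tensor products of its left and right tests. The Hermitian part of this term lies between $\pm w(Q+Q')/2$. At a leaf labelled $\mathcal C$, both $Q$ and $Q'$ are level-$J$ tests for every $\rho\notin\mathcal C$.

Let $R_J$ be the sum of the Hermitian parts over the unfinished nodes, and $X_{J,\mathcal C}$ their sum over the leaves labelled $\mathcal C$. Let $U_{J,\mathcal C}$ be the sum of $\Omega^{-J}w(Q+Q')/2$ over the same leaves. ∎

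The remainder at one scale is small enough to offset the large signed terms at the next. Using fresh copies for every scale would cost a factor that grows as $\delta\to0$. A telescoping identity lets all scales share two blocks.

**Proof of (3.b).** On two blocks of $n$ copies, write $A\circ B=(A\otimes B+B\otimes A)/2$. Treat part (a) of Lemma 4 as scale $0$, with $X_{0,\mathcal C}=U_{0,\mathcal C}=P_{\mathcal C}$. For consecutive scales $J<J'$,

$$R_J\circ I-R_{J'}\circ I=\sum_{\mathcal C}\big(R_J\circ X_{J',\mathcal C}-R_{J'}\circ X_{J,\mathcal C}\big). \tag{20}$$

Let $B_{\mathcal C}$ be the sum of the brackets in (20) over all consecutive pairs. Let $R$ be the remainder at the last scale. Then

$$I=R\circ I+\sum_{\mathcal C}\big(P_{\mathcal C}\circ I+B_{\mathcal C}\big),\qquad\|R\|\le\Omega^{-3L/b}\le\delta/8.$$

If $A$ is Hermitian and $\pm X\le U$, then $\pm A\circ X\le\|A\|\,U\circ I$. By Lemma 4, the numbers $\|R_J\|\Omega^{J'}+\|R_{J'}\|\Omega^J$ sum to at most $6/\Omega\le1/2$. Consequently,

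$$\pm B_{\mathcal C}\le\tfrac12U_{\mathcal C}\circ I$$

for some convex combination $(U_{\mathcal C})$ of the submeasurements $(U_{J,\mathcal C})$. Its error is at most $\delta/8$.

Put $U=\sum_{\mathcal C}U_{\mathcal C}$, and define

$$M_{\mathcal C}=P_{\mathcal C}\circ(I-U)+U_{\mathcal C}\circ(I-R_0)+B_{\mathcal C}.$$

Since $\sum_{\mathcal C}P_{\mathcal C}=I-R_0\ge1/2$,

$$\sum_{\mathcal C}M_{\mathcal C}=I-R\circ I,\qquad0\le M_{\mathcal C}\le(P_{\mathcal C}+2U_{\mathcal C})\circ I.$$

Dividing by $1+\|R\|$ gives a submeasurement of error at most $3\delta/8$, whose remainder has norm at most $\delta/4$. Add that remainder to any one outcome. The result is a measurement on $2n$ copies with error at most $\delta$. Finally, $b=O(\ln h)$. ∎

## VI. Zero-Error Hypothesis Testing

For a delta set $\mathcal D$ and states $\sigma,\tau$, let

$$\eta=\max_{\rho\in\mathcal D}\min_{\omega\in\{\sigma,\tau\}}\operatorname{tr}\omega\Pi_\rho^\perp,$$

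where $\Pi_\rho^\perp$ projects onto $\ker\rho$. Define

$$Z(\mathcal D)=\inf_{\sigma,\tau,\ s>0}\frac{-\ln F(\sigma,\tau)+\ln\big(1+\eta(e^s-1)\big)}s. \tag{21}$$

The function $s^{-1}\ln(1+\eta(e^s-1))$ is nondecreasing in $s$ and at least $\eta$.

**Theorem 2.** *For $\mathcal H$, $\mathfrak D$, $r$, and $h$ as in Theorem 1,*

$$\frac1{144h\min_{\mathcal D}Z(\mathcal D)}\le n_0\le\frac{C\,rh^2\ln^2h}{\min_{\mathcal D}Z(\mathcal D)}.$$

*Moreover, $n_0<\infty$ if and only if every partition $\mathcal A\cup\mathcal B$ of every delta set satisfies*

$$\bigcap_{\rho\in\mathcal A}\operatorname{supp}\rho\ \perp\ \bigcap_{\rho\in\mathcal B}\operatorname{supp}\rho. \tag{22}$$

*Parts may be empty, and an intersection over an empty part is the whole space.*

**Proof.** Let $e^{-L_0}$ be the smallest nonzero eigenvalue of a hypothesis, and take $L\ge L_0$. For a pair $(\omega,\rho)$, the variable $\ell$ is infinite with probability $\eta'=\operatorname{tr}\omega\Pi_\rho^\perp$ and at most $L_0$ otherwise. Put $s=uL$. Using $e^{u\ell}\ge1+u(1-e^{-\ell})$ for finite $\ell$, we get

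$$1+\eta'(e^s-1-u)\le e^{uD_{u,\delta}(\omega\|\rho)}\le e^{uL_0}\big(1+\eta'(e^s-1)\big). \tag{23}$$

The left side is at least $e^{-u}(1+\eta'(e^s-1))$, since $e^s-u\ge e^{s-u}$. So $D_\delta(\mathcal D)/L$ differs by at most $(1+L_0)/L$ from the infimum (21) restricted to $s\le L$. It therefore tends to $Z(\mathcal D)$ as $\delta\to0$. The minimal error on $n$ copies is attained, so $n_\delta\to n_0$. The bounds now follow from Theorem 1.

If (22) fails, choose nonorthogonal pure states $\sigma,\tau$ in the two intersections. Then $\eta=0$, and letting $s\to\infty$ gives $Z(\mathcal D)=0$.

Suppose that (22) holds. Given $\sigma,\tau$, partition $\mathcal D$ according to the centre attaining the minimum in the definition of $\eta$. Let $P_{\mathcal A},P_{\mathcal B}$ project onto the two intersections. The operators $I-P_{\mathcal A}$ and $\sum_{\rho\in\mathcal A}\Pi_\rho^\perp$ have the same kernel, and likewise for $\mathcal B$. Also, $P_{\mathcal A}\le I-P_{\mathcal B}$. Hence $\operatorname{tr}\sigma(I-P_{\mathcal A})$ and $\operatorname{tr}\tau P_{\mathcal A}$ are both $O(\eta)$.

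Measuring $P_{\mathcal A}$ shows that $F(\sigma,\tau)\le c\eta$, for some $c\ge e$ depending only on $\mathcal D$. For $s\ge2\ln c$, the objective in (21) is then at least $1-(\ln c)/s\ge1/2$. For smaller $s$, it is at least $1/(ec)$ if $\eta\ge1/(ec)$, and at least $1/(2\ln c)$ otherwise. Thus $Z(\mathcal D)>0$. ∎

For pure states, the formula becomes explicit.**Corollary 1.** *Let $\mathcal D$ consist of $h\ge2$ distinct pure states whose largest pairwise infidelity $1-F$ is $\Delta\le1/2$. Let $\Delta_2$ be the minimum, over all splittings of $\mathcal D$ into two parts, of the largest infidelity within a part. For $0\le\delta\le(8h)^{-4}$, rejection on $\mathcal D$ has sample complexity*

$$\frac1\Delta\min\Big\{\ln\frac1\delta,\ \ln\Big(1+\frac\Delta{\Delta_2}\Big)\Big\},$$

*up to factors polynomial in $h$.*

**Proof.** It suffices to treat $\delta>0$. Call the minimum $s_*$, so $s_*\ge\ln2$. In (23), we have $L_0=0$ and $u\le(e^s-1)/2$. Hence $D_\delta(\mathcal D)/L$ is within a factor $2$ of (21) restricted to $s\le L$. We show that this restricted infimum is of order $\Delta/s_*$.

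Choosing one centre from each part of an optimal splitting, and $s=s_*$, gives the upper bound $3\Delta/s_*$.

For arbitrary centres, the triangle inequality for $\sqrt{1-F}$ gives $\Delta_2\le4\eta$ and $\Delta\le5(\eta-\ln F(\sigma,\tau))$. There are three cases.

- If $\eta\ge\Delta/10$, the objective is at least $\Delta/10$.
- If $\eta<\Delta/10$ and $s\le s_*$, it is at least $\Delta/(10s_*)$.
- If $s_*<s\le L$, then $e^{s_*}-1=\Delta/\Delta_2$, and it is at least $\ln(1+\Delta/4)/s_*$. ∎

The factor $r$ in (3.b) has a quantum origin. Classically, all delta sets can be tested on the same samples. The following example shows that this fails for qubits.

**Proposition 1.** *For every $m\ge1$, there is an instance with $r=3m$ qubit states and $h=3$ in which every delta set allows error-free rejection with one copy, while $n_\delta\ge r/3$ for all sufficiently small $\delta$.*

**Proof.** Take three groups $\mathcal G_1,\mathcal G_2,\mathcal G_3$ of $m$ distinct pure states each. Place their Bloch vectors on one great circle, within $10^\circ$ of $0^\circ$, $120^\circ$, and $240^\circ$, respectively. The clusters are the sets $\mathcal H\setminus\mathcal G_i$. They arise from a $\{0,1\}$-valued distance with one auxiliary estimate per cluster.

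A delta set consists of one state $\rho_i$ from each group. Some convex combination of their Bloch vectors, with weights $p_i$, is zero. Then $M_i=2p_i(I-\rho_i)$ is an error-free rejection measurement.

For $n<m$, the $n$-th tensor powers of the vectors in each group span the symmetric subspace, by the Vandermonde determinant. Every operator of an error-free measurement for $\mathcal H$ would vanish on that subspace, which is impossible. By compactness, the minimal error on $m-1$ copies is positive. ∎

Thus, for $h=3$, no formula based only on the hardest delta set can improve on Theorem 1 by more than a constant factor in the worst case.
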